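# Identified-Set Geometry of High-Dimensional Ordinal Embedding under Top-$K$ Neighbor Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest-neighbor index reports the $K$ items closest to each item and withholds every distance. We ask how large $K$ must be for these lists to determine the underlying vectors. Existing uniqueness theorems fix the dimension $d$ and need a dense sample, whose size is exponential in $d$. We answer the question, up to logarithmic factors, for $n$ random unit vectors with $n$ polynomial in $d$, $n\ge d^{2+\varepsilon}$ and $K\le n/d$. If $K\ge d\,\mathrm{polylog}(n)$, every configuration in $\mathbb R^d$ with the same lists is a similarity image of the truth, up to vanishing mean-square error. No margin, norm or distributional condition is placed on that configuration. If $K=o(d/\log n)$, even the ordered lists are shared by an asymptotically uncorrelated configuration. The critical number of neighbors is therefore $d^{1+o(1)}$.

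## 1 Introduction

Learned representations are often used and compared through their neighbor lists alone. Retrieval systems return the identities of the top $K$ matches. Ordinal embedding methods fit coordinates to such lists, and the mutual nearest-neighbor score treats shared lists as evidence that two models have learned the same geometry [7]. But when do equal lists force equal geometry?

This is the uniqueness problem of *local ordinal embedding*, introduced by Terada and von Luxburg [21] and studied further by Arias-Castro [1]. Their results, like those for complete comparison data [2, 10], fix $d$ and let the sample fill its domain. Recent theory on representation convergence still relies on these results [20]. They do not apply to polynomially many random unit vectors, whose pairwise distances are all $\sqrt2\pm o(1)$.

**This paper.** We solve the problem in this high-dimensional regime. Our starting point is the approach of Nie et al. [16] to censored language-model logits: collect everything compatible with a top-$K$ observation into an *identified set*, and bound the diameter of that set. Their set is described by one threshold. Ours has a threshold for every item, and a rank constraint couples them. We show that the pairs lying just above and just below the thresholds control the whole set.

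**Contributions.**

1. **Uniqueness above the threshold** (§3). The identified set has vanishing diameter once $K\ge d\,\mathrm{polylog}(n)$. We know of no earlier uniqueness theorem for noiseless ordinal embedding with polynomially many points, even when all triplet comparisons are given.

2. **Maximal ambiguity below it** (§4.1). For $K=o(d/\log n)$, the diameter tends to its largest possible value.

3. **Consequences for richer access** (§4.2). Ordering the lists changes the threshold by at most logarithmic factors. Exact triplet embedding is consistent with $d^{2+\varepsilon}$ points.

The first result is the main one. It applies to every configuration that fits the lists, whatever algorithm or model produced it.

## 2 Related Work

**Ordinal embedding in fixed dimension.** Kleindessner and von Luxburg [10] proved that all distance comparisons determine a dense sample up to similarity. Arias-Castro [1] extended this to triplets and obtained rates, and Coda and Arias-Castro [2] study the sphere. For neighbor graphs, Terada and von Luxburg [21] argue that $K\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$ suffices, and Hashimoto et al. [6] analyze an estimator in the same range. Arias-Castro [1] proves uniqueness for $K\gg\sqrt{n\log n}$ when all comparisons among neighbors are also known. These arguments pass to a continuum limit, which our samples do not approach.

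**Comparisons with a known link.** Jain et al. [8] and Davenport et al. [3] recover low-rank matrices from noisy signs, with polynomial dependence on the dimension. They assume a known link function, so the noise carries information about magnitudes. Noiseless lists carry only inequalities.

**Random geometric graphs.** Spectral methods estimate high-dimensional latent vectors when the average degree exceeds $d$, up to logarithms [12]. Mao and Zhang [15] give the converse by a rate-distortion argument, and Theorem 4 adapts their counting idea. These works locate the threshold for estimation. They leave open whether the same graph has other, atypical realizations, which Theorem 2 excludes.

**Partial identification and proof techniques.** Identified sets come from econometrics [14]. We follow [16] in measuring top-$K$ ambiguity by a diameter and certifying it with two extreme members. Pairing a sign pattern with a bounded factorization goes back to Forster [5], and our moment inequalities are those of Welch [24] and Delsarte et al. [4]. Lemma 8 is of a known type [9, 12, 13]; we prove the form we need. The new ingredients are Lemma 9, which derives an average margin from the lists themselves, and Proposition 10, which holds uniformly over low-rank matrices at degree near $d$.

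## 3 The Identified Set of Top-$K$ Neighbor Lists

### 3.1 Observation Model

Fix $A>2$. Throughout,

$$d\to\infty,\qquad d^2\le n\le d^A,\qquad 1\le K\le n/d .$$

Positive constants $c,C$ depend only on $A$ and may change between occurrences.

Let $x_1,\dots,x_n$ be independent and uniform on $S^{d-1}$, and let $X\in\mathbb R^{n\times d}$ have these rows. For each $i$ we observe the unordered set $N(i)$ of the $K$ indices $j\ne i$ with smallest $|x_i-x_j|$. Translations and rescalings preserve the lists, so we normalize them away.

**Definition 1 (Identified set).** The set $\mathcal S_K$ consists of all $Y\in\mathbb R^{n\times d}$ whose rows satisfy $\sum_i y_i=0$, $\sum_i|y_i|^2=n$, and

$$|y_i-y_j|<|y_i-y_k|\quad\text{for all } i,\ \ j\in N(i),\ \ k\notin N(i)\cup\{i\}.$$

The rows of $Y$ need not lie on a sphere. We use the Procrustes distance

$$\operatorname{dist}(Y,Y')=\min_{O\in O(d)} n^{-1/2}\|Y-Y'O\|_F .$$

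For matrices of squared Frobenius norm $n$, its square is $2-2\|Y^\top Y'\|_*/n$, where $\|\cdot\|_*$ is the nuclear norm. Hence $\operatorname{diam}\mathcal S_K\le\sqrt2$.

### 3.2 Margin-Matrix Representation

For $Y\in\mathcal S_K$, the censoring threshold of item $i$ is $\rho_i=\max_{j\in N(i)}|y_i-y_j|$. Define

$$M_{ij}=\rho_i^2-|y_i-y_j|^2=2z_{ij}+\alpha_i+\beta_j, \tag{1}$$

where $z_{ij}=\langle y_i,y_j\rangle$, $\alpha_i=\rho_i^2-|y_i|^2-1$ and $\beta_j=1-|y_j|^2$. The matrix $M$ has rank at most $d+2$. Its entries are nonnegative for $j\in N(i)\cup\{i\}$ and negative on all censored pairs.

### 3.3 Procrustes Diameter

**Theorem 2 (Diameter of the identified set).** With probability $1-o(1)$, every $Y\in\mathcal S_K$ satisfies

$$\operatorname{dist}(Y,X)\le U_K:=C\log n\,\Big(\frac dK+\frac1d\Big)^{1/512}.$$

In particular, $\operatorname{diam}\mathcal S_K\le 2U_K$.

*Proof sketch (full proof in Appendix A).*

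**Flatness.** Consider the pairs whose true inner product lies in a thin band just above the threshold, and those in a band just below it. The two graphs are close in operator norm, while $M$ has opposite signs on them. So $M$ nearly vanishes on both.

**Margin.** The matrix $M$ cannot be equally small everywhere, because its rank is at most $d+2$ and its positive entries are sparse. It follows that the linear regression $L$ of $y_i$ on $x_i$ is not negligible.

**Linearity.** For any low-rank matrix that nearly vanishes on the band, the regression of row $i$ on the $x_j$ is close to a multiple of $x_i$, in an averaged sense. This gives $YL\approx bX$ for a scalar $b>0$. Since $Y$ has only $d$ columns, it must be close to a rotation of $X$. ∎

**Remark 3 (Meaning for representation alignment).** Above the threshold, a $d$-dimensional representation with a perfect mutual nearest-neighbor score against $X$ has Procrustes alignment $1-o(1)$ with $X$. The next section shows that this inference fails below the threshold.

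## 4 Recovery Limits and Richer Access

### 4.1 Two Uncorrelated Members

**Theorem 4 (Maximal ambiguity).** With probability $1-o(1)$,

$$(\operatorname{diam}\mathcal S_K)^2\ge 2-C\sqrt{K\log n/d}.$$

The bound is witnessed by the normalizations of $X$ and of a second configuration of unit vectors with the same *ordered* lists.

*Proof.* Up to a null set, the ordered lists partition $(S^{d-1})^n$ into at most $n^{nK}$ cells. With probability at least $1-1/n$, the cell of $X$ has measure at least $n^{-nK-1}$. Fix such an $X$, and let $\bar X$ be its normalization.

For $Y$ uniform on $(S^{d-1})^n$, put $F_1=\|\bar X^\top Y\|_*/n$ and $F_2=|\sum_i y_i|/n$. Both are $n^{-1/2}$-Lipschitz in Frobenius norm. Both have mean at most $\sqrt{d/n}\le d^{-1/2}$, because $\mathbb E\|\bar X^\top Y\|_F^2=\mathbb E|\sum_iy_i|^2=n$. By concentration on products of spheres [11], each exceeds its mean by $r$ with probability at most $e^{-cndr^2}$.

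Take $r=C\sqrt{K\log n/d}$, so that $2e^{-cndr^2}<n^{-nK-1}$. The cell then contains a $Y$ with $F_1,F_2\le2r$. We may assume $r\le1/4$, since otherwise the claim is trivial. Centering $Y$ leaves $\bar X^\top Y$ unchanged, and rescaling multiplies it by $(1-F_2^2)^{-1/2}\le2$. Thus $\operatorname{dist}(\bar X,\bar Y)^2\ge2-8r$. ∎

**Corollary 5 (Critical $K$).** In probability, $\operatorname{diam}\mathcal S_K\to\sqrt2$ if $K=o(d/\log n)$, and $\operatorname{diam}\mathcal S_K\to0$ if $K/(d\log^{512}n)\to\infty$.

Both ranges occur when $n\ge d^{2+\varepsilon}$. We have not optimized the exponent $512$.

### 4.2 Ordered Lists and Complete Comparisons

Ordering the lists can only shrink the identified set, and the two witnesses of Theorem 4 survive it. So Corollary 5 holds unchanged for ordered lists.

**Corollary 6 (Triplet embedding with polynomially many points).** Fix $\varepsilon>0$ and let $d^{2+\varepsilon}\le n\le d^A$. With probability $1-o(1)$, every normalized $Y\in\mathbb R^{n\times d}$ that preserves all comparisons $|x_i-x_j|<|x_i-x_k|$ has $\operatorname{dist}(Y,X)=o(1)$.

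*Proof.* Such a $Y$ lies in $\mathcal S_K$ for $K=\lfloor n/d\rfloor$. Apply Theorem 2. ∎

## 5 Conclusion

For polynomially many random unit vectors, neighbor lists determine the configuration once their length passes the dimension, up to logarithmic factors. Shorter lists are compatible with an uncorrelated configuration. Longer lists force every exact embedding to be accurate.

**Limitations.** A polylogarithmic gap remains around $K=d$, and we do not determine the rate at which the diameter decays. The error is measured in mean square. The proof uses uniform data, exact lists, embedding dimension $d$, and the condition $K\le n/d$. Approximately matching lists and higher-dimensional embeddings are not covered.

## A Full Proofs

### A.1 Conventions and Standard Tools

Put

$$\ell=\log n,\qquad \sigma=\sqrt{\ell/d},\qquad h=(d/K+1/d)^{1/32}.$$

Theorem 2 claims the bound $C\ell h^{1/16}$, which is trivial if $h>\ell^{-16}$. We therefore assume $h\le\ell^{-16}$. Then $K\ge dh^{-32}$, $d\ge h^{-32}$ and $\sigma\le h$.

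We write $\operatorname{av}$ for the average over all free indices in $[n]$, and $\|f\|_{\rm av}=(\operatorname{av}|f|^2)^{1/2}$. The operator norm is $\|\cdot\|$, and $\circ$ is the entrywise product. For scalars or vectors $f_i$,

$$\operatorname{av}a_ia_i^\top\preceq\lambda\,\mathrm{Id}\quad\Longrightarrow\quad\|\operatorname{av}f_ia_i^\top\|_F\le\sqrt\lambda\,\|f\|_{\rm av}. \tag{2}$$

We use the following standard results. Here $g,g'$ are independent standard Gaussian vectors.

- **(S1) Schur multipliers.** If $M_{ij}=\langle f_i,f'_j\rangle$, then $\|H\circ M\|\le\max_i|f_i|\max_j|f'_j|\,\|H\|$.
- **(S2) Gaussian series** [22]. For symmetric $D\times D$ matrices $B_k$, $\mathbb E\|\sum_kg_kB_k\|\le\sqrt{2\log(2D)}\,\|\sum_kB_k^2\|^{1/2}$.
- **(S3) Rudelson's inequality** [17, 19]. For at most $n$ independent vectors $f_j$ in a Hilbert space, $\mathbb E\|\sum f_j\otimes f_j\|\le2\|\sum\mathbb Ef_j\otimes f_j\|+C\ell\,\mathbb E\max|f_j|^2$.
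- **(S4) Matrix Chernoff** [22]. Let independent positive semidefinite $D\times D$ matrices have norms at most $R$ and means summing to at most $\mu\,\mathrm{Id}$. Their sum has norm above $2\mu$ with probability at most $D(e/4)^{\mu/R}$.
- **(S5) Maurey–Pisier** [18]. For Lipschitz $F$ into a finite-dimensional normed space, $\mathbb E\|F(g)-\mathbb EF\|\le\frac\pi2\mathbb E\|DF(g)g'\|$.
- **(S6) Gaussian isoperimetry** [11]. If $\Pr(g\in\mathcal G)\ge1/2$, then $g$ is at distance at least $r$ from $\mathcal G$ with probability at most $e^{-r^2/2}$.

### A.2 Typical Samples

Let $s_{ij}=\sqrt d\langle x_i,x_j\rangle$ and $S=(s_{ij})$, and let $s$ have the law of $s_{12}$. Then $\mathbb Es^2=1$ and $\Pr(s\ge r)\le e^{-r^2/2}$ for $r\ge0$. The density of $s$ is proportional to $(1-s^2/d)^{(d-3)/2}$. On $|s|\le4\sqrt\ell$ it is therefore within a factor $1+o(1)$ of the standard normal density.

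Define $t$ by $\Pr(s\ge t)=p:=K/(n-1)$. Since $1/n\le p\le2/d$,

$$c\sqrt\ell\le t\le\sqrt{2\ell},\qquad p\asymp e^{-t^2/2}/t,\qquad p\le e^{-t^2/2}.$$

Put $\eta=\sqrt{\ell/K}$. Then $\eta\le h$ and $t\eta\le C\sigma$.

**Lemma 7.** With probability $1-o(1)$, the following hold.

- **(T1)** $|s_{ij}|\le4\sqrt\ell$ for all $i\ne j$.
- **(T2)** $\|\sum_{i\in J}x_ix_i^\top\|\le C(1+|J|\ell/d)$ for all $J\subseteq[n]$.
- **(T3)** The matrix $G=\frac dnX^\top X$ satisfies $\|G-\mathrm{Id}\|\le C/\sqrt d$. In particular, $\operatorname{av}x_ix_i^\top\preceq\frac2d\mathrm{Id}$ and $\|S\|\le2n/\sqrt d$.
- **(T4)** For $i\ne j$, $s_{ij}\ge t+\eta$ implies $j\in N(i)$, and $s_{ij}\le t-\eta$ implies $j\notin N(i)$. Each $i$ has at most $CKt\eta$ indices $j$ with $|s_{ij}-t|<\eta$.
- **(T5)** $N(i)\not\subseteq N(j)\cup\{j\}$ for all $i\ne j$.

*Proof.* (T1) is a union bound. (T3) is the bound $C\sqrt{d/n}$ for sub-Gaussian sample covariance [23].

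For (T2), write $x_i=g_i/|g_i|$ with $g_i$ Gaussian. With probability $1-o(1)$, all $|g_i|^2\ge d/2$. The matrix with rows $(g_i)_{i\in J}$ has norm above $\sqrt d+\sqrt{|J|}+2\sqrt{|J|\ell}$ with probability at most $n^{-2|J|}$. Sum over $J$.

For (T4), the numbers of $j\ne i$ with $s_{ij}\ge t\pm\eta$ are binomial with means $K\mp\Theta(Kt\eta)$. Since $Kt\eta\ge c\ell\sqrt K$, Bernstein's inequality gives all three claims, with failure probability $e^{-c\ell^2}$ for each $i$.

For (T5), fix $x_i,x_j$ with $|s_{ij}|\le4\sqrt\ell$. Given a value of $s_{ik}$ in $[t+\eta,4\sqrt\ell]$, the variable $s_{jk}$ is symmetric about $s_{ik}\langle x_i,x_j\rangle=o(1)$. So each other index $k$ independently has $s_{ik}\ge t+\eta$ and $s_{jk}\le t-\eta$ with probability at least $p/4$. Such a $k$ exists except with probability $e^{-K/5}$. Apply (T4) and a union bound. ∎

Consider the intervals

$$W_+=[t+h,t+4h],\qquad W_-=[t-4h,t-h],\qquad W_0=[t+\eta,4\sqrt\ell].$$

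For $\star\in\{+,-,0\}$, put $\pi_\star=\Pr(s\in W_\star)$, $\theta_\star=\mathbb E[s\mid s\in W_\star]$ and $\phi_\star=1_{W_\star}/\pi_\star$. Let $\Phi_\star$ have entries $\phi_\star(s_{ij})$ off the diagonal and zero on it. Since $th\le1$, we have $\pi_\pm\asymp he^{-t^2/2}\asymp pth$. Also $\pi_0\asymp p$ and $\theta_\star\asymp\sqrt\ell$.

**Lemma 8 (Band spectra).** With probability $1-o(1)$, for each $\star$,

$$\|\Phi_\star-\mathbf 1\mathbf 1^\top-\theta_\star S\|\le nh/\sqrt d .$$

Moreover, the graph of pairs with $s_{ij}\in W_0$ has diameter at most $C$.

*Proof.* Drop the subscript and put $\psi(s)=\phi(s)-1-\theta s$, so that $\mathbb E\psi^2\le1/\pi$. Let $T$ be the operator on $L^2(S^{d-1})$ with kernel $\psi(\sqrt d\langle x,x'\rangle)$. By the Funk–Hecke formula, its eigenvalues are $\mathbb E[\psi(s)P_r(s/\sqrt d)]$, where $P_r$ is the Gegenbauer polynomial with $P_r(1)=1$. They vanish for $r\le1$ and equal $\mathbb E[\phi(s)P_r(s/\sqrt d)]$ for $r\ge2$.

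Laplace's formula gives $P_r(u)=\mathbb E(u+\mathrm i\sqrt{1-u^2}\,\zeta)^r$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. The base has modulus at most one, so $|P_r(u)|\le u^2+1/(d-1)$ for $r\ge2$. Hence $\|T\|\le C\ell/d$.

Let $H$ have entries $\psi(s_{ij})$ off the diagonal and zero on it. It is four times the average of its zero-padded blocks $H_{I\times I^c}$ over all $I\subseteq[n]$. Fix $I$ and condition on $(x_i)_{i\in I}$. The columns of the block are independent. Their second-moment matrix $\Gamma$ is the Gram matrix of the functions $\psi(\sqrt d\langle x_i,\cdot\rangle)$. Unconditionally, these functions are independent with second-moment operator $T^2$, so (S3) gives $\mathbb E\|\Gamma\|\le2n\|T\|^2+C\ell/\pi$.

The largest squared column norm has mean at most $Cn/\pi$. This follows from $\psi^2\le3(\phi^2+1+\theta^2s^2)$, the binomial tail bound with $n\pi\ge\ell$, and $\mathbb E\max_{i\ne j}s_{ij}^2\le C\ell$. A second application of (S3) gives

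$$\frac{\mathbb E\|H\|}n\le C\Big(\frac\ell d+\sqrt{\frac{\ell}{Kh}}\Big)=o\Big(\frac h{\sqrt d}\Big).$$

The omitted diagonal has norm $1+\theta\sqrt d=o(nh/\sqrt d)$. Markov's inequality proves the first claim.

With probability $1-o(1)$, all degrees in the $W_0$-graph lie in $[n\pi_0/2,2n\pi_0]$. By the first claim and (T3), its degree-normalized adjacency matrix is within $C\sigma$ of a rank-one matrix. That adjacency matrix has eigenvalue $1$, with a unit eigenvector whose entries are at least $1/(2\sqrt n)$. So every entry of its $k$-th power is at least $1/(4n)-(C\sigma)^k$, which is positive for $k=\lceil3A\rceil$. ∎

### A.3 Scale, Flatness and Margin

For $Y\in\mathcal S_K$, use the notation of (1) and put

$$L=d\operatorname{av}y_ix_i^\top,\qquad b_i=\langle y_i,Lx_i\rangle,\qquad b=\operatorname{av}b_i=\|L\|_F^2/d .$$

**Lemma 9.** On the events of Lemmas 7 and 8, every $Y\in\mathcal S_K$ satisfies:

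- **(a)** $|y_i|\le C$ and $\rho_i\le C$ for all $i$.
- **(b)** $\operatorname{av}(\Phi_+)_{ij}|M_{ij}|\le Ch/\sqrt d$.
- **(c)** $\|\alpha\|_{\rm av},\ \|\beta\|_{\rm av},\ \|z\|_{\rm av},\ \|M\|_{\rm av}\le C\sigma$.
- **(d)** $c\ell^{-2}\le b\le2$ and $\operatorname{av}|b_i-b|\le C\sqrt h$.

*Proof.* **(a)** Let $s_{ij}\in W_0$, so that $j\in N(i)$. By (T5), choose $k\in N(i)\setminus(N(j)\cup\{j\})$. Then $\rho_j\le|y_j-y_k|\le2\rho_i$. The $W_0$-graph has bounded diameter, so all radii and all distances are at most $C\min_i\rho_i$. At least half of all pairs are censored, which gives $2=\operatorname{av}|y_i-y_j|^2\ge\frac12\min_i\rho_i^2$. Since $Y$ is centered, (a) follows.

By (1) and (S1), we now have $\|H\circ M\|\le C\|H\|$ for every $H$.

**(b)** By (T4), $(\Phi_+-\Phi_-)\circ M=(\Phi_++\Phi_-)\circ|M|$, with $|M|$ taken entrywise. Lemma 8 and $\theta_+-\theta_-\le8h$ give $\|\Phi_+-\Phi_-\|\le Cnh/\sqrt d$. The operator norm is monotone on entrywise nonnegative matrices, so

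$$\|\Phi_+\circ M\|=\|\Phi_+\circ|M|\|\le Cnh/\sqrt d .$$

This proves (b). Combined with Lemma 8, it also gives

$$\|M+\theta_+S\circ M\|\le Cnh/\sqrt d. \tag{3}$$

**(c)** By (3) and (T3), $\|M\|\le Cn\sigma$. The row means of $M$ are $\alpha_i$ and its column means are $\beta_j+\operatorname{av}\alpha$. This bounds $\|\alpha\|_{\rm av}$ and $\|\beta\|_{\rm av}$.

Lemma 8 now gives $\|\Phi_0\circ M\|\le Cn\sigma$. Positive entries of $M$ occur only where $s_{ij}\in W_0$, $|s_{ij}-t|<\eta$, or $i=j$. Since $p\le2/d$,

$$\operatorname{av}(M_{ij})_+\le C(p\sigma+pt\eta+1/n)\le C\sigma/d. \tag{4}$$

Put $\gamma_i=|\alpha_i|+|\beta_i|$, and let $I$ be a set on which $\gamma_i\le B\sigma$. We have $\sum_{i,j\in I}z_{ij}^3=|\sum_{i\in I}y_i^{\otimes3}|^2\ge0$, so the negative cubes are dominated by the positive ones. On $I\times I$ we also have $z_{ij}\le(M_{ij})_++B\sigma$, and $M$ is bounded. Therefore (4) gives

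$$\frac1{n^2}\sum_{i,j\in I}|z_{ij}|^3\le\frac2{n^2}\sum_{i,j\in I}(z_{ij})_+^3\le C\sigma^3\Big(1+B^3\frac{|I|^2}{n^2}\Big). \tag{5}$$

Let $I_0=\{i:\gamma_i\le\sigma\}$ and $I_k=\{i:2^{k-1}\sigma<\gamma_i\le2^k\sigma\}$ for $k\ge1$. Chebyshev's inequality gives $|I_k|/n\le C4^{-k}$, so the right side of (5) is at most $C\sigma^3$ for each $I_k$. By Hölder's inequality,

$$\Big\|\frac1n\sum_{i\in I_k}y_iy_i^\top\Big\|_F=\Big(\frac1{n^2}\sum_{i,j\in I_k}z_{ij}^2\Big)^{1/2}\le C\sigma\Big(\frac{|I_k|}n\Big)^{1/3}.$$

Summing over $k$ gives $\|z\|_{\rm av}=\|\operatorname{av}y_iy_i^\top\|_F\le C\sigma$. Then (1) bounds $\|M\|_{\rm av}$.

**(d)** The bound $b\le2$ follows from (2).

Take $I=\{i:\gamma_i\le B\sigma\}$ with $B$ a large constant. By (a) and Chebyshev's inequality, the $d\times d$ matrix $\frac1n\sum_Iy_iy_i^\top$ has trace at least $1/2$. Hence $n^{-2}\sum_{i,j\in I}z_{ij}^2\ge1/(4d)$. Cauchy–Schwarz and (5) yield

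$$\operatorname{av}|z_{ij}|\ge\frac{c}{d^2\sigma^3}=c\,\ell^{-3/2}d^{-1/2}.$$

The matrix $2z$ is obtained from $M$ by centering its rows and columns, so $\operatorname{av}|M_{ij}|\ge\frac12\operatorname{av}|z_{ij}|$. By (4),

$$-\operatorname{av}M_{ij}=\operatorname{av}|M_{ij}|-2\operatorname{av}(M_{ij})_+\ge c\,\ell^{-3/2}d^{-1/2}. \tag{6}$$

For weights $|w_i|\le2$, equations (1) and (2) and part (c) give

$$\operatorname{av}w_iw_js_{ij}M_{ij}=2\sqrt d\,\|\operatorname{av}w_iy_ix_i^\top\|_F^2+O(\sigma/\sqrt d). \tag{7}$$

Evaluate the quadratic form of the matrix in (3) at $w=\mathbf 1$. The main term of (7) is then $2b/\sqrt d$, and (6) gives $b\ge c\ell^{-2}$.

Next let $w$ have mean zero. Then $\operatorname{av}w_iw_jM_{ij}=2|\operatorname{av}w_iy_i|^2\ge0$. So (3) and (7) give $\|\operatorname{av}w_iy_ix_i^\top\|_F^2\le Ch/d$. Choose $w_i$ to be $\operatorname{sign}(b_i-b)$ minus its mean. Then

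$$\operatorname{av}|b_i-b|=\operatorname{av}w_ib_i=\langle L,\operatorname{av}w_iy_ix_i^\top\rangle\le C\sqrt h. \qquad∎$$

### A.4 A Uniform Band Inequality

Call vectors $a_1,\dots,a_n\in\mathbb R^d$ *admissible* if $a_i\perp x_i$, $|a_i|\le1$ and $\operatorname{av}a_ia_i^\top\preceq\frac1d\mathrm{Id}$.

**Proposition 10.** With probability $1-o(1)$, every $n\times n$ matrix $M$ of rank at most $2d$ and every admissible family satisfy

$$\operatorname{av}\sqrt d\,\langle a_i,x_j\rangle M_{ij}\le C\sqrt\ell\,\operatorname{av}(\Phi_+)_{ij}|M_{ij}|+Ch\|M\|_{\rm av}.$$

A direct union bound fails, because $M$ has at least as many parameters as the sample. We instead prove the inequality on small sets of rows, where there are few parameters and many independent columns, and then average.

*Proof.* Put $m=h^{16}n$. Then $mp\ge dh^{-16}$ and $m\ge d^2h^{-16}$. For a set $I$ with $|I|\le2m$, write $\operatorname{av}_I=\frac1m\sum_{i\in I}$.

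A *design* on $I$ is a family $(a_i,v_i)_{i\in I}$ in $\mathbb R^d\times\mathbb R^{2d}$ with

$$a_i\perp x_i,\quad|a_i|\le1,\quad|v_i|^2\le\frac{2d}{h^2},\quad\operatorname{av}_Ia_ia_i^\top\preceq\frac2d\mathrm{Id},\quad\operatorname{av}_Iv_iv_i^\top\preceq2\,\mathrm{Id}.$$

In Steps 1–3, fix $I$, vectors $(x_i)_{i\in I}$ satisfying (T1) and (T2) within $I$, and a design. Let $W=[t+2h,t+3h]$, and let $\chi$ be $1_W$ divided by the standard Gaussian measure of $W$. That measure is of order $he^{-t^2/2}\asymp\pi_+$. For a standard Gaussian $g\in\mathbb R^d$, put $\chi_i=\chi(\langle x_i,g\rangle)$.

**Step 1: the band reproduces a linear statistic.** Let

$$\xi_i=(\chi_i-1)\langle a_i,g\rangle,\qquad Z=\operatorname{av}_I\xi_iv_i .$$

Let $\hat\chi_r$ be the orthonormal Hermite coefficients of $\chi$, and put $R(u)=\sum_{r\ge0}\hat\chi_r^2u^r$. Then $R(u)$ is an average over $(\tau,\tau')\in W^2$ of the Mehler kernel

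$$(1-u^2)^{-1/2}\exp\Big(\frac{2u\tau\tau'-u^2(\tau^2+\tau'^2)}{2(1-u^2)}\Big).$$

Hence $R(t^{-2})\le C$. The coefficients are nonnegative and $R(0)=1$. So for $|u|\le t^{-2}/2$ we have $|R(u)-1|\le Ct^2|u|$ and $|R'(u)|\le Ct^2$.

Since $a_i\perp x_i$, a Hermite polynomial of $\langle x_i,g\rangle$ multiplied by $\langle a_i,g\rangle$ is a Wick product. With $u=\langle x_i,x_k\rangle$, Wick's formula gives, for $i\ne k$,

$$\mathbb E\xi_i\xi_k=\langle a_i,a_k\rangle(R(u)-1)+\langle x_i,a_k\rangle\langle a_i,x_k\rangle R'(u).$$

Here $|u|\le4\sigma$ by (T1). By (T2), for $|a|\le1$ the $r$-th largest of the numbers $\langle x_i,a\rangle^2$ is at most $C(1/r+\ell/d)$. Thus $\operatorname{av}_I\langle x_i,a\rangle^4\le C\ell^2/d^2$. We also have

$$m^{-2}\sum_{i,k\in I}\langle a_i,a_k\rangle^2\le C/d,\qquad m^{-2}\sum_{i,k\in I}\langle v_i,v_k\rangle^2\le Cd .$$

By Cauchy–Schwarz, the off-diagonal terms of $\mathbb E|Z|^2=m^{-2}\sum_{i,k}\langle v_i,v_k\rangle\mathbb E\xi_i\xi_k$ contribute at most $C\ell^2/\sqrt d$. The diagonal terms contribute at most $Cd/(mph)$. Therefore $\mathbb E|Z|^2\le Ch^{15}$.

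**Step 2: covariances on the band.** Put $\omega(\tau)=\exp(t\min(\tau,t)-t^2/2)$ and $\omega_i=\omega(\langle x_i,g\rangle)$. Then

$$\chi\le C\omega/h,\qquad\omega\le1/p,\qquad|\omega'|\le t\omega,\qquad\mathbb E\omega_i\le1 .$$

Let $\Sigma_x=\operatorname{av}_I\omega_ix_ix_i^\top$ and $\Sigma_v=\operatorname{av}_I\omega_iv_iv_i^\top$. Integrating (T2) over the level sets of $(\omega_i)$ gives

$$\|\Sigma_x\|\le C\Big(\frac1{mp}+\frac\ell d\operatorname{av}_I\omega_i\Big).$$

Hence $\mathbb E\|\Sigma_x\|\le C\ell/d$.

Let $B_k=\partial\Sigma_v/\partial g_k$. For a unit vector $w$,

$$\sum_k|B_kw|^2=\big\|\operatorname{av}_I\omega_i'\langle v_i,w\rangle v_ix_i^\top\big\|_F^2\le t^2\|\Sigma_x\|\operatorname{av}_I\omega_i\langle v_i,w\rangle^2|v_i|^2\le\frac{2dt^2}{h^2}\|\Sigma_x\|\,\|\Sigma_v\| .$$

By (S5), (S2) and Cauchy–Schwarz, $\mathbb E\|\Sigma_v\|\le2+C\ell^{3/2}h^{-1}(\mathbb E\|\Sigma_v\|)^{1/2}$. So $\mathbb E\|\Sigma_v\|\le C\ell^3/h^2$.

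Let $\mathcal G$ be the set of $g$ satisfying

$$|Z|\le h,\qquad\max_{i\in I}|\langle a_i,g\rangle|\le2\sqrt\ell,\qquad\|\operatorname{av}_I\chi_ix_ix_i^\top\|\le\frac1{h^2d},\qquad\|\operatorname{av}_I\chi_iv_iv_i^\top\|\le h^{-4}.$$

By Markov's inequality and the Gaussian tail bound, $\mathcal G$ has measure at least $1/2$.

**Step 3: stability.** Suppose that $g\in\mathcal G$ and $|q-g|\le h^6\sqrt d$. We claim that for every $u\in\mathbb R^{2d}$,

$$\operatorname{av}_I\langle a_i,q\rangle\langle v_i,u\rangle\le C\sqrt\ell\,\operatorname{av}_I\phi_+(\langle x_i,q\rangle)\,|\langle v_i,u\rangle|+Ch|u|. \tag{8}$$

Replacing $q$ by $g$ on the left costs at most $2h^6|u|$. Inserting the factor $\chi_i$ costs $|\langle Z,u\rangle|\le h|u|$. What remains is at most $2\sqrt\ell\operatorname{av}_I\chi_i|\langle v_i,u\rangle|$.

Let $J$ be the set of $i$ with $\langle x_i,g\rangle\in W$ and $\langle x_i,q\rangle\notin W_+$. Outside $J$ we have $\chi_i\le C\phi_+(\langle x_i,q\rangle)$. On $J$ we have $|\langle x_i,q-g\rangle|\ge h$, so

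$$\operatorname{av}_I\chi_i1_J(i)\le h^{-2}\cdot\frac{h^{12}d}{h^2d}=h^8 .$$

By Cauchy–Schwarz, $J$ contributes at most $2\sqrt\ell\,h^4h^{-2}|u|\le h|u|$. This proves (8).

By (S6) and concentration of $|g|$, a uniform point $q\in\sqrt d\,S^{d-1}$ lies within $h^6\sqrt d$ of $\mathcal G$ except with probability $e^{-ch^{12}d}$.

**Step 4: all designs at once.** Fix $I$ and condition on $(x_i)_{i\in I}$ as above. The set of designs contains an $n^{-10}$-net, in the maximum of the Euclidean norms, of size at most $\exp(Cmd\ell)=\exp(Ch^{16}\ell nd)$.

The vectors $q_j=\sqrt d\,x_j$ with $j\notin I$ are independent. For one design, more than $h^2n$ of them violate (8) with probability at most $2^n\exp(-ch^{14}nd)$. We have $h^2\ell\to0$ and $h^{14}d\to\infty$. So these probabilities sum to $o(1)$ over the net and over the at most $2^n$ sets $I$.

Moving from a net point to a nearby design changes either side of (8) by at most $n^{-5}|u|$. Thus, with probability $1-o(1)$, the following holds for every $I$ with $|I|\le 2m$ and every design on $I$: all but $2h^2n$ of the indices $j\in[n]$ satisfy (8) with $q=q_j$, for all $u$.

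**Step 5: averaging.** Work on this event and on (T3). Given $M$, an orthonormal basis of its column space gives a factorization $M_{ij}=\langle v_i,u_j\rangle$ in $\mathbb R^{2d}$ with $\operatorname{av}v_iv_i^\top\preceq\mathrm{Id}$ and $\|u\|_{\rm av}=\|M\|_{\rm av}$.

At most $h^2n$ rows have $|v_i|^2>2d/h^2$. Replace these $v_i$ by zero. By Cauchy–Schwarz and (T3), this changes the left side of the proposition by at most $\sqrt2h\|u\|_{\rm av}$. It does not increase the band term.

Now put each index in $I$ independently with probability $h^{16}$. By (S4), except with probability $n^{-10}$, we have $|I|\le2m$ and $(a_i,v_i)_{i\in I}$ is a design. In that case, apply (8) with $q=q_j$ and $u=u_j$. For an exceptional $j$, the left side of (8) is at most $2|u_j|$. Averaging over $j$ gives

$$\operatorname{av}_j\operatorname{av}_I\sqrt d\,\langle a_i,x_j\rangle M_{ij}\le C\sqrt\ell\operatorname{av}_j\operatorname{av}_I(\Phi_+)_{ij}|M_{ij}|+Ch\|u\|_{\rm av}.$$

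For every $I$, the left side is at most $h^{-16}\sqrt d\,\|u\|_{\rm av}\le n\|u\|_{\rm av}$, so the failure event is negligible. Taking the expectation over $I$ proves the proposition. ∎

### A.5 Proof of Theorem 2

Work on the events of Lemmas 7 and 8 and Proposition 10, and fix $Y\in\mathcal S_K$.

**Tangential part.** Let $(a_i)$ be admissible. By (1), (2) and Lemma 9(c),

$$\operatorname{av}\sqrt d\,\langle a_i,x_j\rangle M_{ij}=\frac2{\sqrt d}\operatorname{av}\langle a_i,L^\top y_i\rangle+O(\sigma/\sqrt d).$$

Proposition 10 and Lemma 9(b,c) therefore give

$$\operatorname{av}\langle a_i,L^\top y_i\rangle\le C\sqrt\ell\,h. \tag{9}$$

**Nuclear norm.** Let $Q=YL-bX$. By duality,

$$\frac{\|Q\|_*}{\sqrt{nd}}=\operatorname{av}\langle a_i,L^\top y_i-bx_i\rangle$$

for some family with $\operatorname{av}a_ia_i^\top\preceq\frac1d\mathrm{Id}$. In particular, $\|a\|_{\rm av}\le1$.

Put $B=h^{-1/4}$ and $J=\{i:|a_i|>B\}$, so that $|J|\le n/B^2$. By (2) and Lemma 9(a,d), the rows in $J$ contribute at most

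$$\|L\|_F\,\|\operatorname{av}1_J(i)\,y_ia_i^\top\|_F+b\operatorname{av}1_J(i)|a_i|\le C/B .$$

For $i\notin J$, let $a_i'$ be the projection of $a_i$ onto $x_i^\perp$. Put $a_i'=0$ on $J$. For $i\notin J$,

$$\langle a_i,L^\top y_i-bx_i\rangle=\langle a_i',L^\top y_i\rangle+(b_i-b)\langle a_i,x_i\rangle .$$

By (T3), $\operatorname{av}a_i'a_i'^\top\preceq\frac{6B^2}d\mathrm{Id}$, so the family $a_i'/(3B)$ is admissible. Now (9) and Lemma 9(d) give

$$\frac{\|Q\|_*}{\sqrt{nd}}\le\frac CB+CB\sqrt\ell\,h+CB\sqrt h\le Ch^{1/4}. \tag{10}$$

**The column spaces agree.** Let $P_X,P_Y$ be the orthogonal projections of $\mathbb R^n$ onto the column spaces of $X$ and $Y$. We have $(\mathrm{Id}-P_Y)Q=-b(\mathrm{Id}-P_Y)X$ and $\|(X^\top X)^{-1}X^\top\|\le\sqrt{2d/n}$. So (10) and $b\ge c\ell^{-2}$ give

$$d-\operatorname{tr}P_YP_X=\operatorname{tr}\big((\mathrm{Id}-P_Y)P_X\big)\le Cd\,\ell^2h^{1/4}.$$

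The matrix $H=P_Y(\mathrm{Id}-P_X)P_Y$ has eigenvalues in $[0,1]$. Since $\operatorname{rank}Y\le d$, we get $\|H\|_F^2\le\operatorname{tr}H\le Cd\,\ell^2h^{1/4}$. By Lemma 9(c),

$$\frac1n\|Y-P_XY\|_F^2=\Big\langle H,\frac{YY^\top}n\Big\rangle\le\|H\|_F\,\|z\|_{\rm av}\le C\ell^{3/2}h^{1/8}. \tag{11}$$

**The linear map is a scaled rotation.** We have $\frac dnX^\top Q=L^\top L-bG$. So (10) and (T3) give $\|L^\top L-b\,\mathrm{Id}\|_*\le Cdh^{1/4}$. Let $O$ be an orthogonal polar factor of $L$, and let $\lambda_k$ be the singular values of $L$. Then

$$\|L-\sqrt b\,O\|_F^2=\sum_k(\lambda_k-\sqrt b)^2\le\sum_k|\lambda_k^2-b|\le Cdh^{1/4}.$$

Since $P_XY=XG^{-1}L^\top$, (T3) gives $\frac1n\|P_XY-\sqrt b\,XO^\top\|_F^2\le Ch^{1/4}$. Together with (11),

$$n^{-1/2}\|Y-\sqrt b\,XO^\top\|_F\le C\ell^{3/4}h^{1/16}.$$

Both $Y$ and $XO^\top$ have Frobenius norm $\sqrt n$, so $|\sqrt b-1|$ obeys the same bound. Hence $\operatorname{dist}(Y,X)\le C\ell h^{1/16}=U_K$. The triangle inequality through $X$ bounds the diameter by $2U_K$. ∎
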